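# CONVERGENCE OF BIASED STOCHASTIC APPROXIMATION: A SHORT PROOF WITHOUT MARTINGALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Ryzhov (2016) derive the consistency of several approximate Bayesian estimators from one theorem: a stochastic approximation algorithm with random stepsizes and a small bias converges almost surely. We give a short, self-contained proof of this theorem under its original assumptions. One expectation bound shows that the iterates travel only a finite (rescaled) distance outside any ball around the root, and the triangle inequality then gives convergence. The proof uses no martingale convergence theorem, maximal inequality or optional stopping, and it does not first show that the iterates are bounded.

## 1 INTRODUCTION

We study stochastic approximation (SA) algorithms (Robbins and Monro 1951) in which the stepsize is random and each update carries a bias comparable to the stepsize. Chen and Ryzhov (2016) observed that approximate Bayesian updates often have this form. Their examples include:

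- estimating the value of an asset from traders' actions (Das and Magdon-Ismail 2009);
- estimating a demand curve from accepted and rejected prices (Chhabra and Das 2011);
- rating players from wins and losses (Herbrich, Minka, and Graepel 2006).

Their main theorem states that such algorithms converge almost surely. They defer its proof to a longer paper; see Chen and Ryzhov (2020) for the journal version.

The shortest earlier method that we know of, and our benchmark for simplicity, is that of Gladyshev (1965) and Robbins and Siegmund (1971). Karandikar and Vidyasagar (2023) apply it to biased algorithms. One bounds the conditional mean of the next squared error and then invokes the Robbins-Siegmund theorem. The difficulty lies inside that theorem, whose proof constructs a supermartingale, stops it, and applies Doob's convergence theorem. Doob's theorem in turn rests on the upcrossing inequality.

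Recent alternatives also draw on martingale theory. Neri, Pischke, and Powell (2025) replace Doob's theorem by Ville's maximal inequality, under a regularity condition in expectation. Karandikar, Rao, and Vidyasagar (2025) reduce contractive problems to a strong law for the noise, which they verify by martingale convergence.

Our proof is closer to an argument from deterministic optimization (Alber, Iusem, and Solodov 1998; Bertsekas and Tsitsiklis 2000). If $X_n\ge0$, $\sum\alpha_n=\infty$, $\sum\alpha_nX_n<\infty$ and $|X_{n+1}-X_n|\le C\alpha_n$, then $X_n\to0$. Mairal (2013, Lemma A.6) applies this along each sample path when the increment bound holds almost surely, and his lemma is the closest precursor that we know of. Unbounded noise violates that increment bound. Orabona (2020) and Li and Milzarek (2022) handle such noise by returning to martingale convergence.

In this paper, we show that an increment bound *in conditional mean* is enough, because the actual step lengths can be placed inside the summable series. Section 2 illustrates the idea on the sample mean. Section 3 states and proves the theorem, together with its projected version. Section 4 gives two further consequences of the argument, and Section 5 concludes.

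## 2 MOTIVATING EXAMPLE: LEARNING A MEAN FROM DIRECT OBSERVATIONS

Let $Y_1,Y_2,\ldots$ be i.i.d. with mean $\theta$ and variance $\lambda^2$. The sample mean satisfies $x_{n+1}=x_n-\alpha_n(x_n-Y_{n+1})$ with $\alpha_n=1/(n+1)$. Put $r_n=|x_n-\theta|$ and $\ell_n=|x_{n+1}-x_n|$.

We have $\mathbf E r_n^2=\lambda^2/n$, and $Y_{n+1}$ is independent of $r_n$. Hence $\mathbf E(r_n\alpha_n)\le\lambda n^{-3/2}$ and $\mathbf E(r_n\ell_n)\le2\lambda^2n^{-3/2}$, so that

$$\sum_n r_n(\alpha_n+\ell_n)<\infty\quad\text{almost surely.}\tag{1}$$

Fix $\varepsilon>0$ and let $J=\{n:r_n>\varepsilon\}$. By (1), both $\alpha_n$ and $\ell_n$ are summable over $J$. Since $\sum\alpha_n=\infty$, the path keeps returning to within $\varepsilon$ of $\theta$. It has to cover the distance in order to return, so

$$r_n\le\varepsilon+\sum_{j\in J,\ j\ge n}\ell_j.$$

The last term is the tail of a convergent series, and therefore $r_n\to0$. The general proof establishes an analogue of (1) and ends in the same way.

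## 3 A DIRECT PROOF OF CONVERGENCE FOR THE GENERAL ALGORITHM

Starting from any $x_0\in\mathbb R^m$, consider the recursion

$$x_{n+1}=x_n-\alpha_n\big(F_n(W_{n+1},x_n)+\beta_n(W_{n+1},x_n,\alpha_n)\big),\qquad n=0,1,\ldots\tag{2}$$

Here the $W_n$ are random variables, and $F_n,\beta_n$ are measurable maps into $\mathbb R^m$. The stepsizes are positive and possibly random, and they satisfy

$$\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty\qquad\text{almost surely.}\tag{3}$$

Let $\mathscr F_n$ be generated by $W_k,x_k,\alpha_k$ for $1\le k\le n$. Write $\mathbf E_n=\mathbf E(\,\cdot\mid\mathscr F_n)$ and $R_n(x)=\mathbf E_nF_n(W_{n+1},x)$. As usual, an expectation with a free argument $x$ is an integral against the conditional law of $W_{n+1}$, so it may be evaluated at $x=x_n$. All norms are Euclidean.

The following conditions are those of Chen and Ryzhov (2016). We need them only for $n\ge1$.

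**Assumption 1** There is a point $\theta$ that is the only zero of each $R_n$.

**Assumption 2** Every $\varepsilon>0$ satisfies
$$\inf\big\{(x-\theta)^TR_n(x):\ \|x-\theta\|^2>\varepsilon,\ n\ge1\big\}>0.$$

**Assumption 3** For some constants $C_1,C_2>0$ and all $n$ and $x$,
$$\mathbf E_n\|F_n(W_{n+1},x)\|^2\le C_1\big(1+\|x-\theta\|^2\big),\qquad \mathbf E_n\|\beta_n(W_{n+1},x,\alpha_n)\|^2\le C_2\alpha_n^2\big(1+\|x-\theta\|^2\big).$$

The main theorem and its projected version are as follows.

**Theorem 1** Under (3) and Assumptions 1-3, the iterates (2) converge to $\theta$ almost surely.

**Theorem 2** The same holds if each update in (2) is followed by the Euclidean projection $\Pi_H$ onto a closed convex set $H$ containing $\theta$.

*Proof of Theorem 1.* We omit the arguments of $F_n$ and $\beta_n$. For $n\ge1$, define

$$z_n=x_n-\theta,\qquad u_n=\sqrt{1+\|z_n\|^2},\qquad d_n=z_n^TR_n(x_n),\qquad s_n=\left|\frac1{u_{n+1}}-\frac1{u_n}\right|.$$

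The drift $d_n$ is nonnegative by Assumption 2, and $s_n$ is a rescaled step length. Also put $c=1+C_1+C_2$ and $h_n=\alpha_n(1+\alpha_n^2)$.

*Step 1: one iteration.* By the Cauchy-Schwarz inequality, any vectors $p,q$ satisfy

$$\|p+\alpha_nq\|^2\le(1+\alpha_n^2)\big(\|p\|^2+\|q\|^2\big).\tag{4}$$

Taking $p=z_n-\alpha_nF_n$ and $q=-\beta_n$ gives

$$u_{n+1}^2\le(1+\alpha_n^2)\big(u_n^2-2\alpha_nz_n^TF_n+\alpha_n^2\|F_n\|^2+\|\beta_n\|^2\big).$$

Assumption 3 and the inequality $1+t\le e^t$ now yield

$$\mathbf E_nu_{n+1}^2+2h_nd_n\le(1+\alpha_n^2)\big(1+(C_1+C_2)\alpha_n^2\big)u_n^2\le e^{c\alpha_n^2}u_n^2.\tag{5}$$

Since $u_n$ is the norm of the vector $(1,z_n)$, we have $|u_{n+1}-u_n|\le\|x_{n+1}-x_n\|$. As $u_{n+1}\ge1$, this gives $s_n\le\alpha_n\|F_n+\beta_n\|/u_n$. By Assumption 3 and (4),

$$\mathbf E_ns_n\le\alpha_n\big(\sqrt{C_1}+\alpha_n\sqrt{C_2}\big)\le ch_n.\tag{6}$$

*Step 2: summation.* Let $w_n=u_1^{-2}\exp\big(-c\sum_{k=1}^{n-1}\alpha_k^2\big)$. Then $w_{n+1}$ is $\mathscr F_n$-measurable and $w_1u_1^2=1$. Multiply (5) by $w_{n+1}$ and take expectations:

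$$\mathbf E(w_{n+1}u_{n+1}^2)+2\,\mathbf E(w_{n+1}h_nd_n)\le\mathbf E(w_nu_n^2).$$

This telescopes to $\sum_n\mathbf E(w_{n+1}h_nd_n)\le1/2$. The factor $w_{n+1}d_n$ is nonnegative and $\mathscr F_n$-measurable, so (6) and $\alpha_n\le h_n$ give

$$\mathbf E\sum_{n\ge1}w_{n+1}d_n(\alpha_n+s_n)\le\frac{1+c}2.\tag{7}$$

By (3), $\inf_nw_n>0$ almost surely. Hence

$$\sum_{n\ge1}d_n(\alpha_n+s_n)<\infty\quad\text{almost surely.}\tag{8}$$

*Step 3: one sample path.* Fix a path on which (3), (8) and Assumption 2 hold. Given $\varepsilon>0$, let $J=\{n:\|z_n\|^2>\varepsilon\}$. The drift is bounded away from zero on $J$, so $\sum_{n\in J}(\alpha_n+s_n)<\infty$. Because $\sum\alpha_n=\infty$, for each $n$ there is a first index $k\ge n$ outside $J$. By the triangle inequality,

$$1\ \ge\ \frac1{u_n}\ \ge\ \frac1{u_k}-\sum_{j=n}^{k-1}s_j\ \ge\ \frac1{\sqrt{1+\varepsilon}}-\sum_{j\in J,\ j\ge n}s_j.$$

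Let $n\to\infty$ and then $\varepsilon\to0$. We obtain $u_n\to1$, that is, $x_n\to\theta$. ∎

*Proof of Theorem 2.* The recursion was used only to bound $\|x_{n+1}-\theta\|$ and $\|x_{n+1}-x_n\|$ from above. Projection onto a closed convex set satisfies $\|\Pi_H(y)-v\|\le\|y-v\|$ for all $v\in H$. Both $\theta$ and $x_n$ lie in $H$ for $n\ge1$, so both bounds remain valid. ∎

Chen and Ryzhov (2016) state Theorem 2 for compact $H$ without mentioning convexity, and they apply it to intervals. Compactness is unnecessary, but convexity cannot simply be dropped. Take $H=\{0,1\}$, $\theta=0$, $x_0=1$, $F_n(w,x)=x$, $\beta_n=0$ and $\alpha_n=1/(n+3)$. All the assumptions hold, yet nearest-point projection keeps $x_n=1$ forever.

An inequality of type (5) and the discounting in Step 2 are classical (Gladyshev 1965; Robbins and Siegmund 1971), and the benchmark proof needs both. The simplification lies in what follows them. The supermartingale, its stopping, the upcrossing inequality and Doob's theorem are all replaced by the bound (6) and the triangle inequality in Step 3. The only limit theorem used is monotone convergence, which exchanges the sum and the expectation in (7).

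## 4 FURTHER APPLICATIONS OF THE ARGUMENT

The results of this section are not needed for Theorems 1 and 2. Section 4.1 shows that the method works without any filtration. Section 4.2 shows that it does not depend on Assumption 2 holding uniformly at infinity.

### 4.1 Conditioning On The Current Iterate Only

When the stepsizes are deterministic, the history of the algorithm plays no role in the proof.

**Proposition 1** Let $(\alpha_n)$ be deterministic and let $\mathbf E\|x_1\|^2<\infty$. Then Theorems 1 and 2 remain true if $\mathbf E_n$ is read as $\mathbf E(\,\cdot\mid x_n)$ in the definition of $R_n$ and in Assumptions 1-3.

*Proof.* Delete the factor $u_1^{-2}$ from $w_n$. The weights become constants, while $z_n$, $u_n$ and $d_n$ are functions of $x_n$. Every step then holds as written, with the two bounds in Step 2 multiplied by $\mathbf Eu_1^2$. ∎

For example, let $W_{3j+1},W_{3j+2}$, $j\ge0$, be independent symmetric signs, and set $W_{3j+3}=W_{3j+1}-W_{3j+2}$. Take $F_n(w,x)=x-w$, $\beta_n=0$ and $\alpha_n=1/(n+1)$, so that $x_n$ is the sample mean. Exchanging $W_{3j+1}$ and $W_{3j+2}$ preserves $x_{3j+2}$ and changes the sign of $W_{3j+3}$. Thus $\mathbf E(W_{n+1}\mid x_n)=0$ for all $n$, and Proposition 1 applies with $\theta=0$. Given the full history, however, the zero of $R_{3j+2}$ is $W_{3j+3}$, and Assumption 1 fails.

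### 4.2 Drift That Vanishes At Infinity

Classical SA theorems, such as that of Gladyshev (1965), bound the drift from below only on annuli. The series (8) also handles this case.

**Proposition 2** Theorems 1 and 2 remain true if the infimum in Assumption 2 is taken only over $\varepsilon<\|x-\theta\|^2<1/\varepsilon$ and $n\ge1$, for each $\varepsilon\in(0,1)$.

*Proof.* We still have $d_n\ge0$, so Steps 1 and 2 are unchanged. Applying (4) with $p=F_n$ and $q=\beta_n/\alpha_n$ gives

$$\mathbf E_ns_n^2\le(C_1+C_2)\alpha_n^2(1+\alpha_n^2)\le e^{c\alpha_n^2}-1.$$

Hence $\mathbf E\sum w_{n+1}s_n^2\le\mathbf E\sum(w_n-w_{n+1})\le1$, and $s_n\to0$ almost surely. Since $\mathbf E(w_nu_n^2)\le1$, Fatou's lemma gives $\liminf u_n<\infty$ almost surely.

Fix a path as in Step 3 that also has these two properties, and put $y_n=1/u_n$. By (8),

$$\sum_{n:\ a\le y_n\le b}(\alpha_n+s_n)<\infty\qquad\text{whenever }0<a<b<1.\tag{9}$$

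Once $s_n<(b-a)/2$, each passage of $y_n$ from below $a$ to above $b$ contributes at least $(b-a)/2$ to (9). There are therefore finitely many such passages for each $a$ and $b$, so $y_n$ converges. By (9) and $\sum\alpha_n=\infty$, the limit is not in $(0,1)$. It is not $0$ because $\liminf u_n<\infty$. Thus $y_n\to1$. ∎

## 5 CONCLUSION

We have proved the convergence theorem of Chen and Ryzhov (2016) from two one-step estimates, a telescoping sum and the triangle inequality. The main observation is that the drift controls both the total stepsize spent away from the root and the distance travelled there. The first forces the iterates to return, and the second forces their late excursions to be small.
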